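\documentclass[twoside]{article}

\usepackage{amsmath,amssymb}
\usepackage[sc]{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[margin=3.5cm]{geometry}
\usepackage{titlesec}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\renewcommand\thesection{\Roman{section}}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}

\title{\textbf{Extreme change-point detection by symmetry}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We revisit the problem of assigning a point in $\mathbb{R}$ to one of two equally likely, unknown Gaussian distributions after seeing a single draw from each. We give a short proof of the theorem, due to Bleakley and to Bleakley and Ramdas, that the nearest-neighbor rule beats a coin flip whenever the two Gaussians are different. One argument covers equal and unequal variances. It evaluates no integral, uses no bivariate Gaussian probabilities or trigonometry, and comes down to the inequality $\beta+1/\beta\geq 2$.
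\end{abstract}

\section{Introduction}

Consider a time series of three independent real observations $X$, $Y$, $Z$ containing exactly one change-point. The first has distribution $f_X$, the last has a different distribution $f_Z$, and a hidden fair coin decides which of the two generates $Y$. To locate the change we must guess how the coin fell. The \emph{nearest-neighbor rule} guesses $f_X$ if $|X-Y|<|Z-Y|$, and $f_Z$ if $|X-Y|>|Z-Y|$. Is it right more than half the time?

Bleakley \cite{bleakley} asked this question and studied it for Gaussians with different means. His Theorem~III.1 settles the case of equal variances by computing a double integral. His Theorem~IV.1 covers unequal variances. There the proof is an outline, which expresses the probability of success through four Owen $T$ functions and leaves a final maximization to computer algebra.

Bleakley and Ramdas \cite[Theorems~2.1 and~2.3]{br} later gave complete proofs, and allowed the means to coincide when the variances differ. For equal variances, they write the event of guessing $f_X$ as $(Z-X)(Z+X-2Y)>0$ and observe that the two factors are independent. For unequal variances the factors are correlated, and they give a second argument based on bivariate Gaussian sign probabilities. (We rely here on the account of these proofs in their Section~2, and have not seen the details in their appendix.) In both papers, the plan for unequal variances is to show that equal means are the worst case, and then to deal with that case.

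We keep this plan and simplify both of its steps. Where \cite{bleakley} works with the midpoint and half-difference of the two \emph{labeled} points, we use those of the two points that \emph{share a distribution}. These are independent whatever the variances are. The reduction to equal means then only requires sliding an interval under a bell curve, and the case of equal means only requires noticing that two pairs of half-lines overlap.

\section{A general identity}

Let $X,X'\sim f_X$ and $Z,Z'\sim f_Z$ be independent, with $X'$ and $Z'$ standing for the two possible versions of $Y$. Put
$$
P^{*}:=\mathbb{P}(|X-X'|<|Z-X'|),\qquad P^{**}:=\mathbb{P}(|Z-Z'|<|X-Z'|).
$$
When the distributions have densities, ties have probability zero and the rule is correct with probability $(P^*+P^{**})/2$. Our first step holds for arbitrary distributions on $\mathbb{R}$.

\begin{lem}\label{lem}
Let $H=\frac12|X-X'|$ and $D=\left|Z-\frac12(X+X')\right|$. Then
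$$
2P^*=\mathbb{P}(D>H)+\mathbb{P}(D>3H).
$$
\end{lem}

\noindent\textbf{Proof}. Exchanging $X$ and $X'$ does not change the joint distribution, so $2P^*$ is the expected number of the two distances $|Z-X|$, $|Z-X'|$ that exceed $|X-X'|=2H$. These two distances are, in some order, $D+H$ and $|D-H|$. The former exceeds $2H$ exactly when $D>H$, and the latter exactly when $D>3H$. $\square$

\section{The Gaussian setting with equal or different variances}

The following statement contains both theorems of \cite{bleakley}, as well as the case of equal means added in \cite{br}.

\begin{theo}\label{main}
Let $f_X=\mathcal{N}(\mu_X,\sigma_X^2)$ and $f_Z=\mathcal{N}(\mu_X+\epsilon,\sigma_Z^2)$, with $\sigma_X,\sigma_Z>0$. If $\epsilon\neq0$ or $\sigma_X\neq\sigma_Z$, then the nearest-neighbor rule is correct with probability strictly greater than $1/2$.
\end{theo}

\noindent\textbf{Proof}. Set
$$
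\beta=\sigma_Z^2/\sigma_X^2,\qquad r=\sqrt{1+2\beta},\qquad s=\sqrt{1+2/\beta}.
$$
Let $U$ and $V$ be independent standard Gaussians, and let $R=|U|/|V|$. Then $R$ has a positive density on $(0,\infty)$, and $1/R$ has the same distribution as $R$.

The jointly Gaussian variables $X-X'$ and $X+X'$ are uncorrelated, and hence independent. Therefore
$$
\tfrac12(X-X')\sim\mathcal{N}\left(0,\tfrac12\sigma_X^2\right)
\qquad\text{and}\qquad
Z-\tfrac12(X+X')\sim\mathcal{N}\left(\epsilon,\tfrac12r^2\sigma_X^2\right)
$$
are independent too, and $D/H$ is distributed as $r|U+m|/|V|$, where $m=\sqrt2\,\epsilon/(r\sigma_X)$.

The density of $U$ is even and strictly decreasing on $[0,\infty)$, so among intervals of a given length, the centered one has strictly the largest probability. That is, $\mathbb{P}(|U+m|>t)\geq\mathbb{P}(|U|>t)$ for every $t>0$, strictly if $m\neq0$. Apply this conditionally on $V$, with $t=|V|/r$ and with $t=3|V|/r$. By Lemma~\ref{lem},
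\begin{equation}\label{first}
2P^*\;\geq\;\mathbb{P}(R>1/r)+\mathbb{P}(R>3/r),
\end{equation}
and the inequality is strict if $\epsilon\neq0$. Exchanging the two distributions turns $P^*$ into $P^{**}$ and $r$ into $s$. If we also replace $R$ by $1/R$, Eq.~\ref{first} becomes
\begin{equation}\label{second}
2P^{**}\;\geq\;\mathbb{P}(R<s)+\mathbb{P}(R<s/3).
\end{equation}
Now
$$
(rs)^2=5+2(\beta+1/\beta)\geq9,
$$
so $1/r\leq s/3$ and $3/r\leq s$, both strictly if $\beta\neq1$. Adding Eqs.~\ref{first} and~\ref{second}, and pairing the first term of each with the second term of the other, we obtain
\begin{equation}\label{sum}
2P^*+2P^{**}\;\geq\;2+\mathbb{P}(1/r<R<s/3)+\mathbb{P}(3/r<R<s)\;\geq\;2 .
\end{equation}
The first inequality is strict if $\epsilon\neq0$, and the second is strict if $\beta\neq1$. In either case, $(P^*+P^{**})/2>1/2$. $\square$

\begin{rem}
The two Gaussian facts used above are classical. One is the independence of the mean and the spread of a Gaussian sample, here of size two. The other is the elementary one-dimensional case of Anderson's inequality \cite{anderson}. A stochastic comparison of independent Gaussians is also used, for a common covariance matrix, in \cite[Corollary~2.2]{br}.
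\end{rem}

\begin{rem}
It is observed in \cite{bleakley} that $P^*$ can fall below $1/2$, with $P^{**}$ making up the loss. The pairing in Eq.~\ref{sum} explains why: up to a null set, whatever an event in Eq.~\ref{first} misses is covered by its partner in Eq.~\ref{second}. Moreover, Eqs.~\ref{first} and~\ref{second} are equalities when $\epsilon=0$. For a given $\beta$, the smallest possible advantage over a coin flip is thus exactly one quarter of the sum of the two probabilities in Eq.~\ref{sum}.
\end{rem}

\begin{rem}
The proof never needs a formula for the distribution of $R$. If we do insert $\mathbb{P}(R<t)=(2/\pi)\arctan t$, the second inequality in Eq.~\ref{sum} reads
$$
\arctan(1/r)+\arctan(3/r)+\arctan(1/s)+\arctan(3/s)\leq\pi,
$$
with equality only at $\beta=1$. This is the step that \cite{bleakley} leaves to computer algebra.
\end{rem}

\section{More general cases}

Although Lemma~\ref{lem} holds for all distributions, Theorem~\ref{main} does not. The conjecture in \cite{bleakley} that it should was disproved in \cite[Section~2.3]{br}, even for smooth positive densities. Our proof uses the Gaussian assumption only through two properties of the ratio $D/H$. First, separating the means makes it stochastically larger. Second, when the means agree, its versions for the two classes are distributed as $rR$ and $s/R$, for a single variable $R$ and constants with $rs\geq3$.

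\begin{thebibliography}{9}

\bibitem{anderson}
T.~W. Anderson.
\newblock The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
\newblock \emph{Proceedings of the American Mathematical Society}, 6:170--176, 1955.

\bibitem{bleakley}
K.~Bleakley.
\newblock Extreme change-point detection.
\newblock arXiv:2403.19237, 2024.

\bibitem{br}
K.~Bleakley and A.~Ramdas.
\newblock Extreme classification: beating chance with one training example from each class.
\newblock arXiv:2609.20897, 2026.

\end{thebibliography}

\end{document}
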